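# Anchored Distillation Under Data Deletion: Optimal Retention Bounds for Convex Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the limited-retention model of Immorlica, Lucier, Mobius and Siderius, a learner's only memory is a subset of its last $m$ data points. The retention needed for squared error $\varepsilon$ in dimension $d$ was known up to logarithmic factors for means, while the best bound for linear regression was quadratic in $d$. We show that the answer is $\Theta(d\log(1/\varepsilon))$ for a class of convex problems that includes mean estimation, linear regression and logistic classification. The estimator is ordinary empirical risk minimization on retained data, and its sample complexity is optimal.

The construction is an anchored recursive distillation in which every student is a subset of fresh data. Its existence rests on an optimal bound for the multidimensional random subset sum problem: $\Theta(d\log(d/\varepsilon))$ Gaussian vectors are necessary and sufficient to approximate every point of the cube. Finally, in fixed dimension and with an unrestricted estimator, we show that matching the full-data estimator to first order at times of order $T$ takes retention exactly $(1+o(1))\,d\log_2T$.

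**Index Terms.** Data Retention, Recursive Distillation, Anchoring, Random Subset Sum, Minimax Estimation

### Why These Bounds Are Needed

A deletion deadline limits how long a record exists, but the choice of which records to keep can carry information past the deadline. How short must the deadline be to limit what is learned? Does a learner need a special decoder to recover the deleted information? We answer both questions for smooth convex estimation.

## I. Introduction

Immorlica et al. [1] showed that curating recent data can be exponentially better than keeping all of it. For squared error $\varepsilon$ they proved:

- retention $O(d\log(d/\varepsilon))$ suffices for means, and $O(d^2\log^2(d/\varepsilon))$ suffices for Gaussian means when the output is the plain average of the retained points;
- retention $O(d^2\log d\,\log(d/\varepsilon))$ suffices for linear regression;
- retention $\Omega\big(d\log(1/\varepsilon)/(\log d\,\log\log(1/\varepsilon))\big)$ is necessary for means.

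This leaves open the optimal retention for both tasks, and what is possible for any other.

We approach the problem through a stochastic gradient recursion that resembles the anchoring principle of Flouro and Chadwick [2]. There, each student is trained on a mixture of its predecessor and a teacher of weight $\alpha$, so inherited error contracts. Deletion forces a recursion of this kind, because each dataset must be distilled into its successor before it expires. The recursion reduces the problem to a single question: how accurately can a subset of fresh data reproduce a given model?

### A. Contributions

1. **Covering theorem.** Once $n\ge Cd$, the signed sums of $2n$ non-lattice random vectors cover a ball of radius $cn$ to accuracy $ne^{-cn/d}$ (Theorem III.1). This determines the order of the multidimensional random subset sum problem (Corollary III.2).
2. **Optimal retention.** The minimax risk at time $t$ is of order $d/t+e^{-\Theta(m/d)}$, and plain empirical risk minimization on a curated subset attains it (Corollary IV.3 and Theorem IV.4).
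3. **A limit.** For distribution-free classification, even of thresholds, curation gains only a constant factor (Proposition IV.6).
4. **Exact constant.** First-order equivalence to the full-data estimator requires and permits $m=(1+o(1))\,d\log_2T$ (Theorem V.2).

### B. Organization

Section II fixes the model. Section III constructs the subset operator, and Section IV analyzes the recursion. Section V determines the exact constant. Section VI discusses earlier work, which Table I summarizes. Appendix A verifies the assumptions for the three examples.

## II. Setup and Notation

### A. Retention Setting

**Definition II.1 (Retention Algorithm [1]).** Let $Z_1,Z_2,\dots$ be i.i.d. An algorithm has *retention $m$* if:

- its state $M_t$ is a subset of $\{(i,Z_i):t-m<i\le t\}$;
- $M_t$ is computed from $(t,M_{t-1},Z_t)$;
- its output $\hat\theta_t$ is computed from $(t,M_t)$.

As in [1], items carry their arrival times. Our algorithms use at most fresh coins. Our lower bounds also allow a permanent random seed $\omega$, independent of the data.

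The loss $\ell(w;z)$ is convex and twice continuously differentiable in $w\in\mathbb R^d$. The risk $L(w)=\mathbb E\ell(w;Z)$ has a minimizer $\theta$ and may be differentiated twice under the expectation. We write $\operatorname{ERM}(S)$ for the minimizer of $\sum_{z\in S}\ell(\cdot;z)$, and set it to $0$ if there is no unique minimizer. The norm $|\cdot|$ is Euclidean.

### B. Standing Assumptions

Let $U$ be the closed unit ball about $\theta$, and let $K\ge2$ be known. For all $w\in U$:

- **(A1) Curvature:** $K^{-1}I\preceq\nabla^2L(w)\preceq KI$.
- **(A2) Tails:** $\mathbb E\exp(|\langle u,\nabla\ell(w;Z)\rangle|/K)\le2$ for $|u|=1$.
- **(A3) Non-lattice gradients:** $\mathbb E|\cos\langle u,\nabla\ell(w;Z)\rangle|\le1-1/K$ for $|u|\ge1$.
- **(A4) Sample curvature:** for $n\ge Kd$, the average loss of $n$ samples is $K^{-1}$-strongly convex on $U$ with probability at least $1-2e^{-n/K}$.

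In Sections II–IV, the positive constants $c,C$ depend only on $K$ and may change between lines.

**Remark II.2 (Scope).** The assumptions hold with $K$ independent of $d$ for log-concave mean estimation, for linear regression with sub-Gaussian features, and for logistic classification with Gaussian features and arbitrary labels. Appendix A gives precise statements.

We use two standard facts.

**(F1)** Let $\xi_1,\dots,\xi_n$ be i.i.d. vectors with the tail bound in (A2). Then $\mathbb E|\xi_1|^2\le Cd$. For each $\gamma>0$ and $n\ge C_\gamma d$, their average is within $\gamma$ of its mean with probability at least $1-e^{-c_\gamma n}$. This is Bernstein's inequality on a $1/2$-net of the sphere.

**(F2)** Let $f$ be convex on $\mathbb R^d$ and $\mu$-strongly convex on $U$. If $|v-\theta|\le1/2$ and $|\nabla f(v)|<\mu/4$, then $f$ has a unique minimizer, and it is within $|\nabla f(v)|/\mu$ of $v$. Indeed, $f>f(v)$ on the sphere of radius $1/2$ about $v$, and strong convexity applies inside it.

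## III. Axiomatic Framework for Subset Operators

### A. Motivation

The convergence theorem of [2] assumes that a student can realize its target. Here a student is one of finitely many subsets, so realizability must be proved. Counting suggests that $O(n)$ items cannot give accuracy better than $e^{-O(n/d)}$. We need this accuracy already when $n$ is a constant multiple of $d$.

### B. Operator Axioms

A *subset operator* receives a target $v\in\mathbb R^d$ and $3n$ fresh samples, and returns a dataset $S$.

**Axiom 1** (Recency). The dataset $S$ is a subset of the fresh samples.

**Axiom 2** (Plain Decoding). The student is $\operatorname{ERM}(S)$, with no weights or side information.

**Axiom 3** (Local Fidelity). There is $r_0=r_0(K)\in(0,1/2]$ such that, for $n\ge Cd$ and each fixed $v$ with $|v-\theta|\le r_0$,
$$\Pr\big(|\operatorname{ERM}(S)-v|>Ce^{-cn/d}\big)\le Ce^{-cn}.$$

### C. Existence Results

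**Theorem III.1 (Covering by Signed Sums).** *Let $\xi_1,\dots,\xi_{2n}\in\mathbb R^d$ be i.i.d., with*
$$\mathbb Ee^{|\langle u,\xi_1\rangle|/K}\le2\quad(|u|=1),\qquad \mathbb E|\cos\langle u,\xi_1\rangle|\le1-1/K\quad(|u|\ge1).$$
*Put $a=1/(3000K)$. If $n\ge Cd$, then with probability at least $1-e^{-cn}$, every $z$ with $|z|\le an$ admits signs $\sigma_i\in\{\pm1\}$ such that*
$$\Big|z-\sum_{i=1}^{2n}\sigma_i\xi_i\Big|\le n\,e^{-n/(6Kd)}.$$

*Proof.* We show that the first $n$ vectors cover more than half of every segment of length at most $3an$ that starts at a certain point. We then combine the two halves of the sample. Set
$$\kappa=\frac1{3K},\qquad R=an,\qquad s=R\sqrt{e/d}\;e^{-\kappa n/d},\qquad\eta=2s\sqrt{\kappa n}.$$
Let $V$ be the volume of the ball $B$ of radius $R$ about $0$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so
$$V(2\pi s^2)^{-d/2}\le e^{\kappa n}.\tag{1}$$

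Let $X=\sum_{i\le n}\sigma_i\xi_i$ with independent uniform signs, and let $\Gamma$ be an independent standard Gaussian vector. Let $F$ be $V$ times the density of $X+s\Gamma$ given $\xi_1,\dots,\xi_n$. Fourier inversion gives
$$F(z)=\frac V{(2\pi)^d}\int\cos\langle u,z\rangle\;e^{-s^2|u|^2/2}\prod_{i\le n}\cos\langle u,\xi_i\rangle\,du.$$
Write $F=F_{\rm lo}+F_{\rm hi}$ according to whether $|u|\le1$ or $|u|>1$.

*Step 1: high frequencies are negligible.* By independence, the cosine assumption and (1),
$$\mathbb E\sup_z|F_{\rm hi}(z)|\le e^{\kappa n}(1-1/K)^n\le e^{-2\kappa n}.$$
Hence $\sup|F_{\rm hi}|\le e^{-\kappa n}$, except with probability $e^{-\kappa n}$. We work on this event.

Call $z$ *covered* if it is within $\eta$ of a signed sum of $\xi_1,\dots,\xi_n$. If $z$ is not covered, then (1) gives $0\le F(z)\le e^{\kappa n}e^{-\eta^2/2s^2}=e^{-\kappa n}$. Therefore
$$|F_{\rm lo}(z)|\le2e^{-\kappa n}\quad\text{for every uncovered }z.\tag{2}$$

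*Step 2: $F_{\rm lo}$ is large somewhere.* The vectors $\sigma_i\xi_i$ are centered, so (F1) gives $\Pr(|X|>R/2)\le e^{-cn}$. Except with probability $2e^{-cn}$, we thus have $\Pr(|X|\le R/2\mid\xi_1,\dots,\xi_n)\ge1/2$.

Also $\mathbb E|s\Gamma|^2=eR^2e^{-2\kappa n/d}\le R^2/8$ for $n\ge Cd$, so $\Pr(|s\Gamma|\le R/2)\ge1/2$. The average of $F$ over $B$ is the conditional probability that $X+s\Gamma\in B$, which is at least $1/4$. Hence some $z_0\in B$ has $F_{\rm lo}(z_0)\ge1/8$.

*Step 3: segments from $z_0$ are mostly covered.* Take any $y$ with $|y|\le3R$, and let $\varphi(t)=F_{\rm lo}(z_0+ty)$. The integrand defining $F_{\rm lo}$ is at most $1$ in absolute value, and
$$V(2\pi)^{-d}\operatorname{vol}\{|u|\le1\}\le(eR/d)^d\le e^R.$$
So $|\varphi^{(k)}|\le e^R(3R)^k$ for every $k$. Choose $k=\lceil200R\rceil$, and let $p$ be the Taylor polynomial of $\varphi$ at $0$ of degree $k-1$. On $[0,1]$,
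$$|\varphi-p|\le e^R(3eR/k)^k\le e^R\,24^{-k}.$$

The Remez inequality [3] states that $\sup_{[0,1]}|p|\le(4/|E|)^k\sup_E|p|$ for every polynomial of degree at most $k$ and every measurable $E\subseteq[0,1]$ of measure $|E|>0$. Let $E$ be the set of $t\in[0,1]$ for which $z_0+ty$ is uncovered. If $|E|\ge1/2$, then (2) and $R=\kappa n/1000$ give
$$\tfrac18\le p(0)\le8^k\big(2e^{-\kappa n}+e^R24^{-k}\big)\le16e^{-\kappa n/2}+e^{-R}.$$
This is false for $n\ge C$. Thus $|E|<1/2$, simultaneously for all such $y$.

*Step 4: combining the halves.* Steps 1–3 also apply to $\xi_{n+1},\dots,\xi_{2n}$ and give a point $z_0'\in B$. Given $z\in B$, set $y=z-z_0-z_0'$, so that $|y|\le3R$.

More than half of all $t\in[0,1]$ have $z_0+ty$ covered by the first half of the sample. More than half have $z_0'+(1-t)y$ covered by the second. Some $t$ has both properties, and the two points add up to $z$. The total error is at most
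$$2\eta=4an\sqrt{e\kappa n/d}\;e^{-\kappa n/d}\le ne^{-\kappa n/(2d)}.\qquad\blacksquare$$

**Corollary III.2 (Multidimensional Random Subset Sum).** *Let $0<\varepsilon\le1/2$. Take $N\ge Cd\log(d/\varepsilon)$ centered i.i.d. vectors satisfying the conditions of Theorem III.1. With probability at least $1-e^{-cN}$, every $z\in[-1,1]^d$ is within Euclidean distance $\varepsilon$ of a subset sum. For standard Gaussian vectors, success with probability $1/2$ requires $N\ge cd\log(d/\varepsilon)$, even in the maximum norm.*

*Proof.* Use $2n$ of the vectors, with $n=\lfloor N/2\rfloor$. The sum over $\{i:\sigma_i=1\}$ equals $\frac12\sum\xi_i+\frac12\sum\sigma_i\xi_i$. By (F1), with probability at least $1-e^{-cn}$, all targets $2z-\sum\xi_i$ have norm at most $2\sqrt d+an/2\le an$. Apply Theorem III.1, and note that $ne^{-n/(6Kd)}\le Cde^{-n/(12Kd)}\le\varepsilon$.

Conversely, comparing volumes gives $N\ge d\log_2(1/\varepsilon)$. A Gaussian sum of $k\ge1$ terms approximates $(1,\dots,1)$ with probability at most $(2\sqrt k)^{-d}$, and the empty sum never does. Splitting at $k=\sqrt d$ bounds the success probability by
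$$(N+1)^{\sqrt d}\,2^{-d}+2^Nd^{-d/4}.$$
If $N\le\frac d8\log_2d$, this tends to $0$ as $d\to\infty$. The two lower bounds together give the claim. ∎

**Theorem III.3 (Existence of Conforming Operators).** *Under (A1)–(A4), the following operator satisfies Axioms 1–3: among the subsets $S$ that contain the first $n$ samples, choose one minimizing $|\sum_{z\in S}\nabla\ell(v;z)|$.*

*Proof.* Only Axiom 3 needs proof. Let $r_0=a/(8K)$ and $\xi_i=\nabla\ell(v;Z_i)$. By (A1), $|\mathbb E\xi_i|\le a/8$. By (F1), except with probability $Ce^{-cn}$, each of the three consecutive groups of $n$ vectors has a sum of norm at most $an/4$. Then
$$z=-2\sum_{i\le n}\xi_i-\sum_{i>n}\xi_i$$
has norm at most $an$. Apply Theorem III.1 to the last $2n$ vectors and this $z$. The subset $\{i\le n\}\cup\{i>n:\sigma_i=1\}$ has gradient sum $\frac12(\sum_{i>n}\sigma_i\xi_i-z)$, of norm at most $ne^{-cn/d}$. The chosen subset does at least as well.

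By (A4), except with probability $2e^{-n/K}$, the total loss of the first $n$ samples is $(n/K)$-strongly convex on $U$. Adding convex losses preserves this. Now (F2) gives $|\operatorname{ERM}(S)-v|\le Ke^{-cn/d}$. ∎

## IV. Contraction Analysis

### A. The Anchored Recursion

**Definition IV.1 (Anchored Curation).** Let $n=\lfloor m/10\rfloor$ and $r=r_0/3$. Divide the stream into batches of $5n$ items, each split into five equal parts. Let $S_1$ be the first batch, and write $w_g=\operatorname{ERM}(S_g)$. When batch $g\ge2$ is complete:

1. Compute the empirical minimizer $b_g$ of part 1. Let $w'$ be the projection of $w_{g-1}$ onto the ball of radius $r$ about $b_g$.
2. Form the teacher $\tau_g=w'-K\bar\nabla$, where $\bar\nabla$ is the average gradient of part 2 at $w'$.
3. Form the meta-teacher $v_g=\alpha_g\tau_g+(1-\alpha_g)w'$.
4. Obtain $S_g$ by applying Theorem III.3 to $v_g$ and parts 3–5. Delete everything else.

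While the next batch arrives, store it in full and output $\operatorname{ERM}(S_g)$.

No item is held for more than $10n\le m$ rounds. The past enters each update only through the fitted model $w_{g-1}$. We measure error by
$$D_g=\mathbb E\min\{1,|w_g-\theta|^2\}.$$

### B. Contraction Principle

**Theorem IV.2 (Anchored Contraction).** *Assume (A1)–(A4) and $n\ge Cd$. There is $c_1=c_1(K)>0$ such that, with $\beta=e^{-c_1n/d}$, every $\alpha_g\in(0,K^{-2}]$ gives*
$$D_g\le(1-\alpha_g)D_{g-1}+C\alpha_g^2\,\frac dn+\frac{C\beta^4}{\alpha_g}.$$

*Proof.* Write $\alpha=\alpha_g$. By (A4), (F1) and (F2), the event $E_1=\{|b_g-\theta|\le r\}$ fails with probability at most $Ce^{-cn}$. On $E_1$, the ball in step 1 contains $\theta$, so
$$|w'-\theta|\le\min\{2r,\ |w_{g-1}-\theta|\}.$$

Let $\zeta=\bar\nabla-\nabla L(w')$. Given the past and part 1, on $E_1$, this vector is centered and has second moment at most $Cd/n$. Let $\bar H$ be the average of $\nabla^2L$ along the segment from $\theta$ to $w'$. Then
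$$v_g-\theta=(I-K\alpha\bar H)(w'-\theta)-K\alpha\zeta,$$
and $\|I-K\alpha\bar H\|\le1-\alpha$ by (A1). Consequently
$$\mathbb E\big[|v_g-\theta|^2\mathbf 1_{E_1}\big]\le(1-\alpha)^2D_{g-1}+C\alpha^2d/n.$$

Outside a further event of probability $e^{-cn}$ we have $|\zeta|\le r$, and hence $|v_g-\theta|\le3r=r_0$. The target $v_g$ is independent of parts 3–5. Axiom 3 therefore gives $|w_g-v_g|\le Ce^{-cn/d}$, except with probability $Ce^{-cn}$.

When all three events hold, use
$$|w_g-\theta|^2\le\frac{|v_g-\theta|^2}{1-\alpha}+\frac{|w_g-v_g|^2}{\alpha}.$$
Otherwise bound the truncated error by $1$. Taking expectations and choosing $c_1$ small proves the claim. ∎

**Corollary IV.3 (Risk of Anchored Curation).** *Let $m\ge Cd$ and $\alpha_g=\max\{2/(g+2K^2),\,\beta\}$. Then for every $t\ge m$,*
$$\mathbb E\min\{1,|\hat\theta_t-\theta|^2\}\le C\Big(\frac dt+e^{-cm/d}\Big).$$

*Proof.* We have $\alpha_g\le K^{-2}$ and $\beta^4/\alpha_g\le\alpha_g^2\beta\le C\alpha_g^2d/n$. Thus
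$$D_g\le(1-\alpha_g)D_{g-1}+C_0\alpha_g^2\,d/n$$
for some $C_0=C_0(K)$. Since $1/\alpha_g-1/\alpha_{g-1}\le1/2$,
$$(1-\alpha_g)\alpha_{g-1}\le\frac{\alpha_g(1-\alpha_g)}{1-\alpha_g/2}\le\alpha_g-\frac{\alpha_g^2}2.$$
By (A4), (F1) and (F2), $D_1\le Cd/n$. Induction now gives $D_g\le C_1\alpha_gd/n$ for a sufficiently large $C_1\ge2C_0$. Substitute $g=\lfloor t/(5n)\rfloor$. ∎

The truncation only guards against a rare degenerate batch. It can be removed by clipping the output if $\theta$ lies in a known ball of constant radius.

For means no clipping is needed. The proof gives $\Pr(|w_g-\theta|>1)\le Ce^{-cn}$, and $|w_g-\theta|^2$ is at most the sum of $|Z_i-\theta|^2$ over the batch. By Cauchy–Schwarz, the untruncated risk is larger by at most $Cnd\,e^{-cn/2}$, which the bound absorbs.

### C. Rate Characterization

For lower bounds, consider a family $(P_\theta)_{|\theta|\le1}$ satisfying
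$$\operatorname{KL}(P_\theta\|P_{\theta'})\le K|\theta-\theta'|^2.\tag{3}$$
The Gaussian mean, linear and logistic models all have this property.

We use the volume form of Fano's inequality. If $\theta$ is uniform on a ball of radius $\rho$, then for $0<\gamma<1$,
$$\Pr(|\hat\theta_t-\theta|\le\gamma\rho)\le\frac{I(\theta;M_t\mid\omega)+\log2}{d\log(1/\gamma)}.\tag{4}$$

**Theorem IV.4 (Matching Lower Bound).** *Under (3), for $m,t\ge d$, every algorithm with retention $m$ satisfies*
$$\sup_\theta\mathbb E_\theta\min\{1,|\hat\theta_t-\theta|^2\}\ge c\Big(\frac dt+e^{-Cm/d}\Big).$$

*Proof.* The state $M_t$ is determined by the window $\mathcal Z_t$ of the last $m$ samples and by an $m$-bit pattern that marks the retained ones. Take $\rho=1$. By (3), $I(\theta;\mathcal Z_t)\le4Km$, so
$$I(\theta;M_t\mid\omega)\le(4K+\log2)m.$$
With $\gamma=e^{-Cm/d}$, the right side of (4) is at most $1/2$. This gives the second term.

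Next take $\rho=\sqrt{d/t}$. The entire stream then carries information at most $4Kd$, and a small constant $\gamma$ gives the first term. ∎

**Corollary IV.5 (Retention Complexity).** *For a family satisfying (A1)–(A4) and (3), and for $\varepsilon\le c$, retention $\Theta(d\log(1/\varepsilon))$ is necessary and sufficient for truncated risk $\varepsilon$. With this retention, Definition IV.1 has risk at most $\varepsilon$ at every time $t\ge Cd/\varepsilon$.*

### D. Illustrative Failure Without Regularity

**Proposition IV.6 (Distribution-Free Classification).** *For every algorithm with retention $m$ and every $t$, some distribution on $[0,1]$ labelled by a threshold forces expected classification error at least $1/(32m)$ at time $t$.*

*Proof.* We use the standard binary-search construction. Let $N=32m^2$ and draw uniform bits $y_1,\dots,y_N$. Let $x_j$ have binary expansion $0.y_1\dots y_{j-1}1$. The uniform distribution on the pairs $(x_j,y_j)$ is labelled by the threshold $0.y_1\dots y_N1$.

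With probability at least $1/2$, the window avoids the last $16m$ indices. Condition on such a window and on the seed. The last $16m$ bits remain uniform, and the output is one of at most $2^m$ fixed classifiers.

Each of these makes $\operatorname{Bin}(16m,1/2)$ errors on the last $16m$ points, since $x_j$ depends only on earlier bits. By Hoeffding's inequality, all of them make more than $4m$ errors with probability at least $1-2^me^{-2m}\ge1/2$. The expected error is therefore at least $\frac14\cdot4m/N$. ∎

Keeping the whole window already gives error $O(1/m)$ for thresholds. Exponential gains thus require some assumption on the distribution.

## V. The Lossless Threshold

### A. Definition and Statement

In this section $d$ is fixed and $T\to\infty$. Constants may depend on $d$ and on the distribution. The estimator may read arrival times. We replace (A1)–(A4) by the following assumption, which needs no non-lattice condition.

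**(B)** The point $\theta$ is interior to a known cube $W=[-R,R]^d$ with $R\in\mathbb N$. On $W$, the bounds (A1) and (A2) hold, $\nabla^2L$ is Lipschitz, and $\mathbb E\|\nabla^2\ell(w;Z)\|^2$ is bounded.

Let $H=\nabla^2L(\theta)$, and let $\psi(z)=-H^{-1}\nabla\ell(\theta;z)$ be the influence function of the full-data empirical minimizer.

**Definition V.1 (Lossless Algorithms).** A sequence of algorithms indexed by $T$ is *lossless* for a distribution if, for every $\gamma>0$,
$$\max_{T/2\le t\le T}\Pr\Big(\Big|\hat\theta_t-\theta-\frac1t\sum_{i\le t}\psi(Z_i)\Big|>\frac\gamma{\sqrt T}\Big)\to0.$$
The range of $t$ expresses that the query time is not announced in advance.

**Theorem V.2 (Exact Retention Constant).**

1. *Retention $d\log_2T+O(\sqrt{\log T}\log\log T)$ suffices to be lossless for every distribution satisfying (B).*
2. *Let $(P_\theta)_{|\theta|\le1}$ satisfy (B) and (3), with risk minimizer $\theta$ and nonsingular $\operatorname{Cov}_\theta\psi$. Any sequence that is lossless for every $P_\theta$ has retention at least $(1-o(1))\,d\log_2T$.*

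The threshold is twice the $\frac d2\log_2T$ bits needed to describe the answer.

### B. Proof of Sufficiency

*The recursion.* Use blocks of $k=\lceil\sqrt{\log T}\rceil$ items. Put $J=\lfloor T/k\rfloor$ and $J_0=\lfloor J/\log k\rfloor$. Let $h_j$ be the largest power of two not exceeding $1/(jk)$, and let $Q_j$ be unbiased coordinatewise rounding to neighboring points of $h_j\mathbb Z^d$. With $\Pi_W$ the projection onto $W$, start from $w_0=0$ and use anchor weight $1/j$:
$$\tau_j=w_{j-1}-A_j\bar\nabla_j,\qquad w_j=Q_j\,\Pi_W\Big(\frac1j\,\tau_j+\Big(1-\frac1j\Big)w_{j-1}\Big).$$

Here $\bar\nabla_j$ is the average gradient at $w_{j-1}$ over all but the first $\lceil\sqrt k\rceil$ items of block $j$. For $j\le J_0$, let $A_j=2KI$. For $j>J_0$, average the Hessians at $w_{j-1}$ over those first items, clip the eigenvalues to $[1/K,K]$, and let $A_j$ be the inverse. At time $t$, output $w_{\lfloor t/k\rfloor}$.

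*Moment bounds.* Write $e_j=w_j-\theta$ and $\zeta_j=\bar\nabla_j-\nabla L(w_{j-1})$. Given the past, $\zeta_j$ is centered and independent of $A_j$. For $2K^2\le j\le J_0$,
$$\mathbb E|e_j|^2\le(1-2/j)^2\,\mathbb E|e_{j-1}|^2+C/(kj^2).$$
Hence $\mathbb E|e_{J_0}|^2\le C/(kJ_0)$. For $j>J_0$ the same inequality holds with factor $1+C/j$, so
$$\mathbb E|e_j|^2\le\mu^2:=(\log k)^C/T\qquad(J_0\le j\le J).$$
The same bound holds before projection and rounding. Clipping is a Frobenius projection onto a convex set containing $H$. Therefore, for $j>J_0$,
$$\mathbb E[\|A_j-H^{-1}\|^2\mid\text{past}]\le C(k^{-1/2}+|e_{j-1}|^2).\tag{5}$$

*Linearization.* Let $\pi_j$ and $q_j$ be the displacements caused by projection and rounding. Let $\bar\psi_j$ be the average of $\psi$ over block $j$. Then
$$je_j-(j-1)e_{j-1}-\bar\psi_j=\big[e_{j-1}-A_j\nabla L(w_{j-1})\big]+j\pi_j+jq_j-\big[A_j\zeta_j+\bar\psi_j\big].$$
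Sum over $J_0<j\le j_1$, where $j_1\le J$. Each of the four terms on the right contributes $o(J/\sqrt T)=o(\sqrt{J/k})$ in $L^1$, uniformly in $j_1$:

- By (5) and the Lipschitz Hessian, the first has expected norm at most $C(k^{-1/4}\mu+\mu^2)=o(T^{-1/2})$ per step.
- The second is at most $|A_j\bar\nabla_j|$ in norm, and it vanishes unless the unprojected point leaves $W$. That event has probability $O(\mu^2)$. Cauchy–Schwarz gives expected norm $O(\mu/\sqrt k)=o(T^{-1/2})$ per step.
- The third is a martingale difference bounded by $\sqrt d/k$.
- The fourth is a martingale difference with second moment $o(1/k)$. Replacing $A_j$ by $H^{-1}$ costs $O((k^{-1/2}+\mu^2)/k)$ in second moment. Replacing the centered gradients at $w_{j-1}$ by those at $\theta$ costs $O(\mu^2/k)$. Restoring the omitted items costs $O(k^{-3/2})$. After these changes the term is zero.

Finally, $J_0e_{J_0}$ and $\sum_{j\le J_0}\bar\psi_j$ are both $O(\sqrt{J_0/k})=o(\sqrt{J/k})$ in $L^1$. Divide by $j_1=\lfloor t/k\rfloor$. The unfinished block is negligible, so the recursion is lossless.

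*Storage.* Deleting items from a completed block writes $k$ bits. The state is much longer than $k$ bits, so we store it in a rolling form.

By (A2), with probability $1-o(1)$, all $|\bar\nabla_j|$ are at most $\log^2T$. On this event, each increment $w_j-w_{j-1}$ lies in $h_j\mathbb Z^d$ and has norm $O(h_jk\log^2T)$. It is therefore described by $s=O(\log\log T)$ bits. Off this event the algorithm may behave arbitrarily.

Encode $w_j$ as the integer $N_j$ whose digits in base $2R/h_J+1$ are the coordinates of $(w_j+R\mathbf 1)/h_J$. This integer has $b=d\log_2T+O(1)$ bits. Split them into $p=\lceil b/(k-s)\rceil$ chunks of length $k-s$, numbered from the least significant. Block $j$ records the increment $w_j-w_{j-1}$ and chunk $j\bmod p$ of $N_j$.

The last $p$ blocks determine the current state. Their increments give all differences between the corresponding integers $N_i$. So if the lowest $i_0$ chunks of one of these integers are known, they are known for all of them. The block that stores chunk $i_0$ then supplies one more, and induction recovers every chunk. During the first $p$ blocks, $w_0=0$ and the increments suffice.

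We keep these $p$ blocks and the current one. The retention is $(p+1)k=d\log_2T+O(\sqrt{\log T}\log\log T)$. ∎

### C. Proof of Necessity

We may assume $m\le d\log_2T$. Information is measured in bits, and "on average" refers to a uniform integer $t\in[T/2,T]$. We show that the state holds $\frac d2\log_2T$ bits about past sampling noise, and as many again about $\theta$.

*Step 1: partial sums are recoverable.* Fix $\theta$. Put
$$Y_{s,t}=\sum_{s<i\le t}(\operatorname{Cov}_\theta\psi)^{-1/2}\psi(Z_i),\qquad\Delta(s,t)=\mathbb E_\theta\big|Y_{s,t}-\mathbb E_\theta[Y_{s,t}\mid M_s,M_t,\omega]\big|^2.$$
By losslessness, a function of $(M_T,\omega)$ approximates $Y_{0,T}/\sqrt T$ in probability. The variables $|Y_{0,T}|^2/T$ are uniformly integrable, so truncating that function gives $\Delta(0,T)=o(T)$.

Consider a partition $0=t_0<\dots<t_q=T$. Given $\omega$ and all the states $M_{t_i}$, the Markov property makes the data blocks independent. The conditional law of each block depends only on $\omega$ and its two end states. Conditional variances therefore add, and
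$$\sum_i\Delta(t_{i-1},t_i)\le\Delta(0,T).$$
Apply this to the $2k$ shifted partitions into intervals of length $2k$, with shorter intervals at the ends. On average, $\Delta(t-2k,t)=o(k)$, uniformly in $k\le T/4$.

*Step 2: each time scale costs $d/2$ bits.* Let $k$ be a power of two with $d\log_2T\le k\le T/4$. Define
$$X=\frac{Y_{t-2k,t-k}}{\sqrt k},\qquad X'=\frac{\mathbb E_\theta[Y_{t-2k,t}\mid M_{t-2k},M_t,\omega]}{\sqrt k}.$$
Along any sequence with $k\to\infty$ and $\Delta(t-2k,t)/k\to0$, the pair $(X,X')$ converges in law to $(\Gamma,\Gamma+\Gamma')$, where $\Gamma,\Gamma'$ are independent standard Gaussian vectors. This limit has mutual information $d/2$.

Mutual information is lower semicontinuous under weak convergence. With Step 1 and Markov's inequality, this gives $I(X;X')\ge d/2-o(1)$ on average, uniformly in $k$. Independence and data processing give
$$I(X;X')\le I\big(M_t;Z_{(t-2k,t-k]}\mid Z_{\le t-2k},\omega\big).$$

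There are $(1-o(1))\log_2T$ such scales. Their intervals are disjoint and precede the window. By the chain rule, on average,
$$I(M_t;Z_{\le t-m}\mid\omega)\ge(1-o(1))\tfrac d2\log_2T\quad\text{for each fixed }\theta.$$

*Step 3: adding the parameter.* Draw $\theta$ uniformly from the unit ball. By Fatou's lemma, the last bound also holds for $I(M_t;Z_{\le t-m}\mid\theta,\omega)$. Losslessness and (4), with $\gamma=T^{-1/2}\log T$, give the same bound for $I(M_t;\theta\mid\omega)$.

The state is determined by $\mathcal Z_t$ and $m$ further bits, and $\mathcal Z_t$ is independent of $Z_{\le t-m}$ given $\theta$. Hence, on average,
$$(1-o(1))\,d\log_2T\le I(M_t;\theta,Z_{\le t-m}\mid\omega)\le m+I(\mathcal Z_t;\theta).$$
Partition the ball into $O(m^{d/2})$ cells of diameter at most $m^{-1/2}$. Given the cell of $\theta$, (3) bounds the information in the window by a constant. So $I(\mathcal Z_t;\theta)=O(\log(2m))=o(\log T)$. ∎

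## VI. Comparison to Prior Frameworks

### A. Framework Positioning

**Table I. Earlier bounds and the bounds proved here**

| Problem | Earlier bound | This work |
|---|---|---|
| Gaussian mean, any estimator | $O(d\log\frac d\varepsilon)$ and $\Omega\big(\frac{d\log(1/\varepsilon)}{\log d\,\log\log(1/\varepsilon)}\big)$ [1] | $\Theta(d\log\frac1\varepsilon)$ |
| Gaussian mean, plain average | $O(d^2\log^2\frac d\varepsilon)$ [1] | $\Theta(d\log\frac1\varepsilon)$ |
| Linear regression | $O(d^2\log d\,\log\frac d\varepsilon)$ [1] | $\Theta(d\log\frac1\varepsilon)$ |
| Logistic classification | not treated in [1] | $\Theta(d\log\frac1\varepsilon)$ |
| Lossless estimation, fixed $d$ | not treated in [1] | $(1+o(1))\,d\log_2T$ |
| Gaussian subset sum, all targets | $O(d^3\log\frac1\varepsilon\log\frac d\varepsilon)$ [5] | $\Theta(d\log\frac d\varepsilon)$ |

### B. Key Distinctions

*From limited data retention.* The model, and the idea of simulating stochastic gradient steps through subset sums, are due to [1]. Our improvement comes from matching a whole gradient sum at once, with optimal dependence on the dimension.

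Two qualifications apply. First, the assumptions are not nested: [1] uses coordinatewise density and variance conditions for means, and bounded features for regression. Second, the main algorithms of [1] run in time polynomial in $d$ and $1/\varepsilon$, whereas Theorem III.3 searches $2^{O(m)}$ subsets.

*From recursive meta-distillation.* The anchored recursion is a stochastic gradient iteration; its terminology, and its framing as a contraction with per-generation error, follow [2]. That work has a fixed teacher and assumes realizability. Here the teacher is re-estimated from data that will be deleted, and approximate realizability is the main step. We use no theorem of [2] without proof.

*From random subset sum and discrepancy.* Lueker [4] solved the one-dimensional problem. Becchetti et al. [5] obtained the bound in Table I, and observed that near-linear dependence on $d$ suffices in expectation. Turner, Meka and Rigollet [6] obtained sharp bounds for signed Gaussian sums with the single target zero.

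The Fourier approach comes from Kuperberg, Lovett and Peled [7], Hoberg and Rothvoss [8], and Franks and Saks [9]. The closest result is that of Borst, Dadush and Mikulincer [10]. For log-concave vectors they obtain error $e^{-\Omega(pn/d)}$, with $p\le1/\operatorname{poly}(d)$ and $n\ge\operatorname{poly}(d)$. Their proof compares the low frequencies with those of a Gaussian. Steps 3 and 4 of Theorem III.1 avoid that comparison, which is what permits $n=O(d)$.

*From super-teaching.* Ma et al. [11] showed that a teacher who knows $\theta$ can improve two one-dimensional learners by selecting a subset, and left general learners open. Theorem III.3 with $v=\theta$ gives error $e^{-\Omega(n/d)}$ for every empirical minimizer satisfying (A1)–(A4).

### C. Relation to Memory-Limited Estimation

Randomized finite-state estimation goes back to Leighton and Rivest [12], and the recursion in Section V is a rounded form of classical efficient stochastic approximation [13]. The decomposition over time scales follows Braverman, Garg and Woodruff [14], who proved an $\Omega(\log T)$ bound for the coin problem. We identify the constant for retention and attain it under expiry.

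Retention and bit memory are different resources. Wu, Wang and Deng [15] show that sample-optimal mean estimation at small fixed risk needs order $d\log d$ working bits. Corollary IV.5 needs only $O(d)$ retained items in that regime.

## VII. Conclusion

For regular convex problems, retention $\Theta(d\log(1/\varepsilon))$ is necessary and sufficient for squared error $\varepsilon$. Above this threshold, ordinary training on a curated subset of recent data matches the full history up to a constant factor. In fixed dimension, an unrestricted estimator removes even that factor at retention $(1+o(1))\,d\log_2T$.

### A. Future Directions

- Find a subset operator satisfying Axioms 1–3 that runs in time polynomial in $d$ and $1/\varepsilon$.
- Determine the exact lossless constant when the estimator must be plain empirical risk minimization.
- Characterize the classification problems for which curation gives an exponential gain.

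## References

[1] N. Immorlica, B. Lucier, M. Mobius and J. Siderius, "Online algorithms with limited data retention," FORC, 2024. arXiv:2404.10997.

[2] A. R. Flouro and S. P. Chadwick, "Recursive meta-distillation: An axiomatic framework for iterative knowledge refinement," arXiv:2601.13100, 2026.

[3] E. J. Remez, "Sur une propriété des polynômes de Tchebycheff," *Comm. Inst. Sci. Kharkow*, vol. 13, 1936.

[4] G. S. Lueker, "Exponentially small bounds on the expected optimum of the partition and subset sum problems," *Random Structures & Algorithms*, 1998.

[5] L. Becchetti, A. da Cunha, A. Clementi, F. d'Amore, H. Lesfari, E. Natale and L. Trevisan, "On the multidimensional random subset sum problem," arXiv:2207.13944, 2022.

[6] P. Turner, R. Meka and P. Rigollet, "Balancing Gaussian vectors in high dimension," COLT, 2020.

[7] G. Kuperberg, S. Lovett and R. Peled, "Probabilistic existence of rigid combinatorial structures," STOC, 2012.

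[8] R. Hoberg and T. Rothvoss, "A Fourier-analytic approach for the discrepancy of random set systems," SODA, 2019.

[9] C. Franks and M. Saks, "On the discrepancy of random matrices with many columns," *Random Structures & Algorithms*, 2020.

[10] S. Borst, D. Dadush and D. Mikulincer, "Integrality gaps for random integer programs via discrepancy," SODA, 2023. arXiv:2203.11863.

[11] Y. Ma, R. Nowak, P. Rigollet, X. Zhang and X. Zhu, "Teacher improves learning by selecting a training subset," AISTATS, 2018.

[12] F. T. Leighton and R. L. Rivest, "Estimating a probability using finite memory," *IEEE Trans. Inf. Theory*, 1986.

[13] V. Fabian, "On asymptotically efficient recursive estimation," *Annals of Statistics*, 1978.

[14] M. Braverman, S. Garg and D. P. Woodruff, "The coin problem with applications to data streams," FOCS, 2020.

[15] Z. Wu, Z. Wang and M. Deng, "The cost of working memory in streaming mean estimation," arXiv:2610.39540, 2026.

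## Appendix A: Three Conforming Problems

Constants here depend only on a parameter $K_0\ge1$. We use one elementary bound. If $Y$ has density at most $A$, then for $t\ge1$, $b\in\mathbb R$ and $0<\delta<1$,
$$\Pr\big(|Y|\le A,\ \operatorname{dist}(tY+b,\pi\mathbb Z)<\delta\big)\le C_A\delta.\tag{6}$$
Indeed, the event confines $Y$ to $O_A(t)$ intervals of length $2\delta/t$.

*Case 1: Mean estimation.* Let $\ell=\frac12|w-z|^2$, and let $Z-\theta$ be centered and log-concave with identity covariance. Both Hessians equal $I$, which gives (A1) and (A4).

One-dimensional marginals have uniformly exponential tails, which gives (A2). They also have uniformly bounded densities and lie in $[-2,2]$ with probability at least $3/4$. So (6), with a small constant $\delta$, gives (A3).

*Case 2: Linear regression.* Let $y=\langle\theta,x\rangle+\zeta$ with independent $\zeta\sim N(0,1)$, and let $\ell=\frac12(y-\langle w,x\rangle)^2$. Suppose that unit marginals of $x$ have sub-Gaussian norm at most $K_0$, and that $\mathbb Exx^\top\succeq I/K_0$.

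Assumption (A1) is immediate. A product of two sub-Gaussian variables is sub-exponential, which gives (A2). The Paley–Zygmund inequality gives $\Pr(|\langle u,x\rangle|\ge c)\ge c$ for $|u|=1$.

Given $x$, the variable $\langle u,\nabla\ell\rangle$ is Gaussian with variance $\langle u,x\rangle^2$. Therefore
$$\mathbb E\cos^2\langle u,\nabla\ell\rangle\le\tfrac12\big(1+\mathbb Ee^{-2\langle u,x\rangle^2}\big)\le1-c\qquad(|u|\ge1),$$
which gives (A3).

The sets $\{x:|\langle u,x\rangle|\ge c\}$ have VC dimension $O(d)$. For $n\ge Cd$, with probability at least $1-2e^{-cn}$, each of them therefore contains a constant fraction of the sample. This gives (A4).

*Case 3: Logistic classification.* Let $x\sim N(0,I)$, and let $y\in\{\pm1\}$ have any conditional law for which $\ell=\log(1+e^{-y\langle w,x\rangle})$ has a risk minimizer with $|\theta|\le K_0$. Write $\Lambda(s)=1/(1+e^{-s})$.

Since $|\langle u,\nabla\ell\rangle|\le|\langle u,x\rangle|$, (A2) holds. The sample Hessian is $\Lambda'(\langle w,x\rangle)xx^\top\preceq xx^\top$. For $w\in U$ and $|u|=1$, the sets
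$$\{x:|\langle w,x\rangle|\le C,\ |\langle u,x\rangle|\ge c\}$$
have probability at least $1/2$ and form a class of VC dimension $O(d)$. This gives (A1) and (A4) as in Case 2.

For (A3), write $u=tu_0$ with $|u_0|=1$ and $t\ge1$. Write the projection of $x$ onto $\operatorname{span}(u_0,w)$ as $\rho\nu$, with $\rho\ge0$ and $|\nu|=1$. This span has dimension at most two, so the event
$$\rho\le1/(2K_0+2),\qquad|\langle u_0,\nu\rangle|\ge1/2$$
has probability at least $c$. Given this event and $\nu$, the radius $\rho$ has bounded density.

Whatever the label, $|\langle u_0,\nabla\ell\rangle|$ is one of the two values
$$f_\pm(\rho)=|\langle u_0,\nu\rangle|\,\rho\,\Lambda(\pm\rho\langle w,\nu\rangle).$$
Because $|\rho\langle w,\nu\rangle|\le1/2$, both functions are bounded and have derivative at least $c$. Both values thus have bounded densities. By (6), for a small constant $\delta$, both $tf_+(\rho)$ and $tf_-(\rho)$ are at distance at least $\delta$ from $\pi\mathbb Z$ with conditional probability at least $1/2$. This proves (A3).
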